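# Resonance and the Computational Limits of Clustering Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order spectral clustering recovers the two communities of a Soft Geometric Block Model if the intra- and inter-community edge densities differ and one particular eigenvalue is isolated. We ask how far these assumptions can be weakened. Let $2\delta$ be the difference of the densities. We construct a model on the circle in which many geometric modes share the relevant eigenvalue. Its communities can be recovered when $\delta\gg n^{-1/2}$, and in polynomial time when $\delta\gg n^{-1/4}$. For every exponent in between, polynomials of degree $n^{\Omega(1)}$ in the adjacency matrix have vanishing correlation with the labels. Conversely, the loss is never worse than polynomial: one efficient algorithm gives exact recovery for all connectivity functions with $|\delta|\ge n^{-c}$. When $\delta=0$, clustering can be as hard as learning with errors.

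## 1 Introduction

Spectral methods read the communities of a graph from a few eigenvectors. In the Stochastic Block Model (SBM) with two symmetric communities, efficient methods of this kind reach the statistical thresholds [1]. When the nodes also have hidden positions, the leading eigenvectors may describe the positions instead.

Avrachenkov, Bobu and Dreveton [4] showed that the Soft Geometric Block Model (SGBM) still has one informative eigenvector. Its eigenvalue is close to $n\delta$, where $2\delta$ is the difference between the intra- and inter-community edge densities. Their higher-order spectral clustering (HOSC) is consistent for fixed connectivity functions, provided that $\delta\neq0$ and no other Fourier mode has the same eigenvalue. We call such a coincidence a *resonance*. Allem et al. [2] treat more communities under similar conditions. Avrachenkov, Sibemberg and Van Werde [5] allow resonances, general latent spaces and sparser graphs, when the two connectivity functions are multiples of one fixed kernel.

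In all these works the relevant eigenspace has bounded dimension, and resonance looks like a removable technicality. We show that it becomes a computational obstacle when the connectivity functions depend on $n$. We prove three results.

First, we construct a resonant SGBM on the circle whose communities can be recovered as soon as $\delta\gg n^{-1/2}$. HOSC itself succeeds in this range if the strength of the geometry is multiplied by any fixed factor other than one. At resonance, however, low-degree polynomials fail for $\delta=n^{-a}$, for every $a\in(1/4,1/2)$ (Theorem 1). The exponent $1/4$ is sharp for this model (Proposition 2).

Second, both non-resonance conditions of [4] can be removed, for all connectivity functions, when $|\delta|\ge n^{-c}$ (Theorem 2). The algorithm needs no parameter of the model. Our constant $c$ is small and does not match $1/4$.

Third, the assumption $\delta\ne0$ cannot be removed in the same way. Without it, clustering is hard under the learning with errors (LWE) assumption, even if every non-zero Fourier coefficient exceeds $n^{-\epsilon}$ (Theorem 3).

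Theorem 1 is an unconditional statement about polynomials, in the framework of Schramm and Wein [16]. For general algorithms it is evidence of hardness rather than a proof. The closest earlier bounds concern a vector planted in a Gaussian subspace [12] and independent component analysis [3], where the critical dimension is also $\sqrt n$. Both go through a hypothesis test with a product null distribution. Our model has no Gaussian directions and reveals only inner products, so we bound the estimation error directly. The main step is to expand an Ising correlation in powers of the correlations of the plane rotator model.

Section 2 defines the model and the example. Sections 3, 4 and 5 prove the three results, and Section 6 lists open questions. Auxiliary lemmas are in the Appendix.

## 2 Model definition and notations

### 2.1 Notations

We write $\mathbf T^d=\mathbb R^d/\mathbb Z^d$, with the sup distance, and $\widehat F(k)$ for the Fourier coefficients of $F:\mathbf T^d\to\mathbb R$. The Euclidean and operator norms are $\|\cdot\|$, and the Frobenius norm is $\|\cdot\|_F$. The relation $u\ll v$ means $u/v\to0$, and w.h.p. means with probability tending to one. The letter $C$ denotes absolute constants. The *winding map* $\omega:\mathbf T^1\to\mathbf T^d$ is
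$$\omega(x)=(x,\,3^nx,\,3^{2n}x,\dots,3^{(d-1)n}x).$$

### 2.2 Soft Geometric Block Model

Let $F_{\rm in},F_{\rm out}:\mathbf T^d\to[0,1]$ be even measurable functions, possibly depending on $n$, and put $F_\pm=(F_{\rm in}\pm F_{\rm out})/2$. The nodes receive independent uniform pairs $g_i=(X_i,\sigma_i)\in\mathbf T^d\times\{\pm1\}$. Given these, edges appear independently with probabilities
$$W(g_i,g_j)=F_+(X_i-X_j)+\sigma_i\sigma_jF_-(X_i-X_j).$$
The adjacency matrix is $A$. For $d=1$ this is the model of [4], except that our labels are independent rather than exactly balanced. An estimator is *weakly consistent* if w.h.p. it makes $o(n)$ errors, up to a global sign. It is *strongly consistent* if w.h.p. it makes none.

For $a=(k,b)\in\mathbb Z^d\times\mathbb Z_2$, the character $\chi_a(x,\sigma)=e^{2\pi i\langle k,x\rangle}\sigma^b$ is an eigenfunction of the kernel $W$. The eigenvalues are
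$$\lambda_{(k,0)}=\widehat F_+(k),\qquad\lambda_{(k,1)}=\widehat F_-(k),$$
and $\sum_a\lambda_a^2\le1$. Put $\delta=\widehat F_-(0)$. HOSC returns the signs of the eigenvector of $A$ whose eigenvalue is closest to $n\delta$. The conditions of [4] are $\delta\neq0$ and

- (C1) $\widehat F_+(k)\ne\delta$ for all $k$;
- (C2) $\widehat F_-(k)\ne\delta$ for all $k\neq0$.

**Example 1.** Fix $\beta>0$, and let $\delta>0$ and the integer $m\ge1$ satisfy
$$\delta\sqrt n\to\infty,\qquad m\delta^2\log n\to0.\tag{1}$$
For $\theta\in\mathbf T^m$, let $\Gamma(\theta)$ be $2\beta\delta\sum_{l=1}^m\cos2\pi\theta_l$ truncated to $[-\frac14,\frac14]$. On the circle, set
$$F_{\rm in}=\tfrac12+\delta+\Gamma\circ\omega,\qquad F_{\rm out}=\tfrac12-\delta+\Gamma\circ\omega .$$
The case $\beta=1$ is the *resonant model*. In it, $2m$ coefficients of $F_+$ equal $\delta$, up to a truncation error smaller than every power of $1/n$.

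**Remark 1.** The resonance here is of the type excluded by (C1). Shifting the positions of one community by $1/2$ replaces $F_{\rm out}$ by $\frac12-\delta-\Gamma\circ\omega$ and leaves the law of $(\sigma,A)$ unchanged. The resonance is then of the type excluded by (C2). Our lower bound therefore applies to each condition separately.

By Lemma 1, we may replace the points $\omega(X_i)$ by independent uniform $\theta_i\in\mathbf T^m$, at a cost of $2^{-n}$ in total variation. We do so in Section 3. Put $N=2m+1$ and
$$Y_i=\big(\sigma_i,\ (\sqrt2\cos2\pi\theta_{il},\sqrt2\sin2\pi\theta_{il})_{l\le m}\big)\in\mathbb R^N.$$
Let $\mathcal E$ be the event that the truncation is inactive for all pairs of distinct nodes. Hoeffding's inequality gives
$$\mathbb P(\mathcal E^c)\le n^2\exp\big(-1/(128\beta^2m\delta^2)\big).\tag{2}$$
On $\mathcal E$, the edge probabilities of the resonant model are $\frac12+\delta\langle Y_i,Y_j\rangle$.

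## 3 The analysis of the resonant model

### 3.1 A lower bound for low-degree polynomials

Following [16], let
$$\mathrm{Corr}_D=\sup\big\{\mathbb E[p(A)\sigma_1\sigma_2]\ :\ \deg p\le D,\ \mathbb E\,p(A)^2=1\big\}.$$
The least mean squared error of a degree-$D$ estimator of $\sigma_1\sigma_2$ is $1-\mathrm{Corr}_D^2$. The polynomial may depend on $F_{\rm in}$ and $F_{\rm out}$.

**Theorem 1.** *Consider the resonant model. If $D\ge1$, $D^5\sqrt n\ll m$ and $Dm\delta^2\log n\to0$, then*
$$\mathrm{Corr}_D^2\le\frac{1+o(1)}{2m}.$$
*In particular, let $\delta=n^{-a}$ with $\frac14<a<\frac12$, and let $0<\kappa<(4a-1)/12$. Take $m=\lfloor n^b\rfloor$ with $\frac12+5\kappa<b<2a-\kappa$. Then $\mathrm{Corr}_D\to0$ for all $D\le n^\kappa$.*

**Remark 2.** The inner product $\langle Y_1,Y_2\rangle$ has squared correlation $1/(2m+1)$ with $\sigma_1\sigma_2$. So low-degree polynomials do no better, asymptotically, than the projection onto the whole resonant eigenspace.

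*Proof.* We construct a random variable of small norm that has the same inner products as $\sigma_1\sigma_2$ with all polynomials of degree at most $D$. Dual certificates are used for this purpose in [17]. Steps (ii) and (iii) borrow the idea of expanding in full two-point functions from the skeleton expansions of statistical physics [11].

**(i) Passing to inner products.** For a pair $e=\{i,j\}$, put $G_e=\langle Y_i,Y_j\rangle$ and $P_e=\frac12+\delta G_e$. Let $p$ be multilinear of degree at most $D$, with $\mathbb E\,p(A)^2=1$. By Lemma 3, $|p(A)|$ and $|p(P)|$ are at most $n^{4D}$.

On $\mathcal E$ we have $\mathbb E[p(A)\mid\sigma,\theta]=p(P)$. By (2) and the assumptions, $\mathbb P(\mathcal E^c)+2^{-n}\le n^{-20D}$ for large $n$. Together with Jensen's inequality, this gives
$$\mathbb E\,p(P)^2\le1+o(1),\qquad\mathbb E[p(A)\sigma_1\sigma_2]=\mathbb E[p(P)\sigma_1\sigma_2]+o(1/n).\tag{3}$$

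**(ii) A change of variables.** For $e=\{i,j\}$ and $\varphi\in\mathbf T^n$, write $\sigma_e=\sigma_i\sigma_j$ and $c_e(\varphi)=2\cos2\pi(\varphi_i-\varphi_j)$. With $\theta^l=(\theta_{1l},\dots,\theta_{nl})$, we have
$$G_e=\sigma_e+\sum_{l=1}^mc_e(\theta^l).$$
Let $T=(T_e)$ be formal variables, and let $\varphi$ be uniform. Define the Ising and plane rotator correlations
$$\mathcal I(T)=\frac{\mathbb E\big[\sigma_1\sigma_2\exp\sum_fT_f\sigma_f\big]}{\mathbb E\exp\sum_fT_f\sigma_f},\qquad
\mathcal C_e(T)=\frac{\mathbb E\big[\frac12c_e\exp\sum_fT_fc_f\big]}{\mathbb E\exp\sum_fT_fc_f}.$$
The $c_e$ are centred and orthogonal, with $\mathbb Ec_e^2=2$. Hence $\mathcal C_e(T)$ equals $T_e$ plus terms of higher order, and $\mathcal C=(\mathcal C_e)$ has a formal inverse. Put $h=\mathcal I\circ\mathcal C^{-1}$, so that
$$\mathcal I(T)=\sum_Hh_H\prod_{e\in H}\mathcal C_e(T).\tag{4}$$
The sum is over loopless multigraphs $H$ on $[n]$, with edges counted with multiplicity. We write $|H|$ for the number of edges. The series $h(Z)$ has no constant term, and its linear part is $Z_{12}$.

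**(iii) Which multigraphs occur.** We claim that if $h_H\neq0$, then nodes 1 and 2 have positive degree in $H$, and every other node has degree zero or at least four.

For a node $v$, let $\mathfrak a_v$ be the ideal generated by the variables indexed by pairs containing $v$. When these variables vanish, $\varphi_v$ is uniform and independent of the rest, so $\mathcal C_e=0$ for $e\ni v$. Thus $\mathcal C$ maps this coordinate subspace to itself. The restriction is invertible, so $\mathcal C^{-1}$ also preserves the subspace. Substituting $\mathcal C^{-1}$ therefore preserves $\mathfrak a_v$ and all its powers. Since $\mathcal I\in\mathfrak a_1\cap\mathfrak a_2$, the first part of the claim follows.

Now let $v\ne1,2$, and write $t_j=T_{vj}$. Integrate over $\sigma_v$, respectively $\varphi_v$. Terms of odd order in $t$ vanish, and $\mathbb E_{\varphi_v}[c_{vj}c_{vk}]=c_{jk}$ for $j\neq k$. Hence, modulo $\mathfrak a_v^4$,
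$$\mathbb E_{\sigma_v}\exp\sum_jt_j\sigma_{vj}\equiv\exp\Big(\tfrac12\sum_jt_j^2+\sum_{j<k}t_jt_k\sigma_{jk}\Big),$$
$$\mathbb E_{\varphi_v}\exp\sum_jt_jc_{vj}\equiv\exp\Big(\sum_jt_j^2+\sum_{j<k}t_jt_kc_{jk}\Big).$$
The factors involving $\sum_jt_j^2$ cancel in the ratios defining $\mathcal I$ and $\mathcal C_e$. In both models, what remains is the *same* substitution $T'_{jk}=T_{jk}+t_jt_k$.

Let $\mathcal I',\mathcal C',h'$ be the series for the node set $[n]\setminus\{v\}$. Modulo $\mathfrak a_v^4$,
$$\mathcal I(T)\equiv\mathcal I'(T')=h'(\mathcal C'(T'))\equiv h'\big((\mathcal C_e(T))_{e\not\ni v}\big).$$
Substituting $\mathcal C^{-1}$ gives $h\equiv h'$ modulo $\mathfrak a_v^4$, which proves the claim.

Summing degrees, a multigraph with $r$ edges and $h_H\neq0$ touches at most $(r-1)/2$ nodes besides 1 and 2. For $2\le r\le D$, it therefore lies within one of at most $n^{(r-1)/2}$ node sets, each of size $2+\lfloor(r-1)/2\rfloor\le r$. Lemma 4 gives
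$$\sum_{|H|=r}h_H^2\le n^{(r-1)/2}(24r^2)^{2r}.\tag{5}$$

**(iv) The certificate.** If $H$ has edges $e_1,\dots,e_r$, with $r\le D\le m/2$, let $R_H$ be the average of
$$\prod_{s=1}^r\tfrac12c_{e_s}(\theta^{l_s})$$
over all $r$-tuples of distinct indices $l_1,\dots,l_r\in[m]$. Put $R=\sum_{|H|\le D}h_HR_H$.

The exponential $e^{T\cdot G}$ factorizes over the independent variables $\sigma,\theta^1,\dots,\theta^m$. Consequently,
$$\mathbb E[\sigma_1\sigma_2e^{T\cdot G}]=\mathcal I(T)\,\mathbb Ee^{T\cdot G},\qquad\mathbb E[R_He^{T\cdot G}]=\prod_{e\in H}\mathcal C_e(T)\ \mathbb Ee^{T\cdot G}.$$
By (4), the series $\mathbb E[(\sigma_1\sigma_2-R)e^{T\cdot G}]$ has no terms of degree at most $D$. So $\sigma_1\sigma_2-R$ is orthogonal to every polynomial in $G$ of degree at most $D$, and in particular to $p(P)$.

Two of the products above are orthogonal unless they assign the same edges to the same indices. Each has second moment $2^{-r}$. Let $H!\le r^r$ be the product of the factorials of the edge multiplicities. The $R_H$ are then orthogonal, and
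$$\mathbb ER_H^2=\frac{H!}{2^r\,m(m-1)\cdots(m-r+1)}\le\Big(\frac rm\Big)^r.$$
Treating $r=1$ exactly and using (5) for $r\ge2$, we get
$$\mathbb ER^2\le\frac1{2m}+\frac{576}m\sum_{r=2}^Dr^5\Big(\frac{576\,D^5\sqrt n}{m}\Big)^{r-1}=\frac{1+o(1)}{2m}.$$
The theorem follows from (3) and the Cauchy–Schwarz inequality. ∎

### 3.2 Recovery in the example

The next proposition shows that the obstacle is caused by resonance and is not statistical. Put $\bar A=A-\frac12\mathbf 1\mathbf 1^\top$.

**Proposition 1.** *Consider Example 1.*

*(a) If $\beta\ne1$, then HOSC is weakly consistent.*

*(b) If $\beta=1$, then any maximizer of $s^\top\bar As$ over $s\in\{\pm1\}^n$ is weakly consistent.*

*Proof.* Let $Y$ be the matrix with rows $Y_i$. On $\mathcal E$,
$$\bar A=\delta\,Y\operatorname{diag}(1,\beta,\dots,\beta)\,Y^\top+E.$$
The entries of $E$ above the diagonal are conditionally independent and centred. Its diagonal entries are $O(1+m\delta)=o(\sqrt n)$. By Lemma 2, w.h.p.
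$$\|E\|=O(\sqrt n),\qquad\big\|\tfrac1n(\mathbf 1,Y)^\top(\mathbf 1,Y)-\mathrm{Id}\big\|=O\big(\sqrt{m\log n/n}\big)=o(1).\tag{6}$$

(a) By (6) and the min-max principle, $A$ has eigenvalues $n/2$, $n\delta$ and $n\beta\delta$ (the last $2m$ times), each up to a factor $1+o(1)$. The others are $O(\sqrt n)$. So all eigenvalues but one are at distance $\Omega(n\delta)$ from $n\delta$.

Given $g_i$, the variables $A_{ij}\sigma_j$, $j\ne i$, are independent with mean $\delta\sigma_i$. Hence $\mathbb E\|A\sigma-n\delta\sigma\|^2\le2n^2$, and w.h.p. $\|A\sigma-n\delta\sigma\|=o(n\delta\|\sigma\|)$. The selected unit eigenvector is therefore within $o(1)$ of $\pm\sigma/\sqrt n$.

(b) We have $s^\top\bar As=\delta\|Y^\top s\|^2+O(n^{3/2})$ for all $s$, and $\|Y^\top\sigma\|\ge n$. So a maximizer satisfies $\|Y^\top s\|\ge(1-o(1))n$. The unit vector $v=Y^\top s/\|Y^\top s\|$ then satisfies $\frac1n\sum_i|\langle v,Y_i\rangle|\ge1-o(1)$.

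Let $Y_0$ be an independent copy of $Y_1$. Symmetrization and contraction [10, Chapter 4] give
$$\mathbb E\sup_{\|v\|=1}\Big|\frac1n\sum_i|\langle v,Y_i\rangle|-\mathbb E|\langle v,Y_0\rangle|\Big|\le4\sqrt{N/n}=o(1).$$
Thus, with expectations over $Y_0$ only, $f=\langle v,Y_0\rangle$ has $\mathbb Ef^2=1$ and $\mathbb E|f|=1-o(1)$. Its eighth moment is bounded by Hoeffding's inequality, so $\mathbb Ef^4=1+o(1)$.

Write $v=(v_0,v_1,\dots,v_m)$ with $v_l\in\mathbb R^2$ for $l\ge1$, and put $x=1-v_0^2$. Adding fourth cumulants,
$$\mathbb Ef^4=3-2v_0^4-\tfrac32\sum_{l\ge1}\|v_l\|^4\ge1+4x-\tfrac72x^2\ge1+\tfrac x2.$$
Hence $x=o(1)$, and $|\langle s,\sigma\rangle|=|v_0|\,\|Y^\top s\|\ge(1-o(1))n$. ∎

We now show that the exponent $1/4$ is sharp. The method combines the null space computation of [18] with a partial trace, as in [9].

**Proposition 2.** *In the resonant model with $\delta\gg n^{-1/4}$ and any $m$ allowed by (1), a weakly consistent estimator can be computed in polynomial time.*

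*Proof.* Put $\rho=1/(\delta^2\sqrt n)=o(1)$. Let the columns of $U$ be the $N$ leading eigenvectors of $\bar A$, and let $y_i$ be the $i$-th row of $\bar AU/(\delta\sqrt n)$. The estimator below is invariant under orthogonal transformations of $\mathbb R^N$. By (6) and the Davis–Kahan theorem, we may therefore assume $\|U-Y/\sqrt n\|=O(\delta\rho)$. The rows of $\bar A$ have norm at most $\sqrt n$, so w.h.p., for all $i$,
$$y_i=\tfrac1nY^\top Y\,Y_i+\tfrac1{\delta n}(EY)_i+O(\rho)=Y_i+O(\rho).\tag{7}$$
The last step uses (1), (6), and Hoeffding's inequality for each entry of $EY$.

For symmetric $N\times N$ matrices $Q$, define $\mathcal X(Q)=(y_i^\top Qy_i/\sqrt n)_{i\le n}$. Let $Q_1,\dots,Q_m$ be orthonormal right singular vectors of $\mathcal X$ for its $m$ smallest singular values. Let $u$ be the top unit eigenvector of $\sum_jQ_j^2$. The estimator is $\operatorname{sign}\langle u,y_i\rangle$.

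Define $\mathcal X_0$ in the same way from the $Y_i$. Let $\mathcal K$ be the $m$-dimensional space of traceless matrices $\operatorname{diag}(q_0,q_1,q_1,\dots,q_m,q_m)$. Then $\mathcal X_0$ vanishes on $\mathcal K$.

The coordinates of $Y_1$ span the same space as $N$ characters. A non-constant product of two of these characters determines the unordered pair, so $\mathbb E(Y_1^\top QY_1)^2\ge\|Q\|_F^2$ for $Q\perp\mathcal K$. Apply Lemma 2(a) to the at most $N^2\ll n/\log n$ distinct products. It shows that the singular values of $\mathcal X_0$ on $\mathcal K^\perp$ are at least $1-o(1)$.

We have $y_i^\top Qy_i-Y_i^\top QY_i=(y_i-Y_i)^\top Q(y_i+Y_i)$. By (6) and (7), $\|\mathcal X-\mathcal X_0\|=O(\rho)$. Moreover, the squared Frobenius norm of $\mathcal X$ restricted to $\mathcal K$ is at most
$$\frac1n\sum_i\sum_{l=0}^m\big(\|y_{i,l}\|^2-\|Y_{i,l}\|^2\big)^2=O(\rho^2),$$
where $l$ indexes the blocks of coordinates. All but $m$ singular values of $\mathcal X$ exceed $1/2$. Hence the projections onto $\mathcal K$ and onto $\operatorname{span}(Q_j)$ differ by $O(\rho)$ in Frobenius norm.

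For a unit vector $v$, the map $Q\mapsto Qv$ is a contraction. So $\sum_jQ_j^2$ is within $O(\rho)$, in operator norm, of the same sum over an orthonormal basis of $\mathcal K$. That sum is
$$\operatorname{diag}(1,\tfrac12,\dots,\tfrac12)-\mathrm{Id}/N.$$
Thus $u=\pm(1,0,\dots,0)+O(\rho)$. By (6) and (7), the estimator makes $O(\rho^2n)$ errors. ∎

## 4 Strong consistency without non-resonance conditions

We next show that no example of this kind exists when $\delta$ is a small enough negative power of $n$. Call $(k,0)$ and $(k,1)$ *twins*. The *half-characters*
$$(\chi_{(k,0)}\pm\chi_{(k,1)})/\sqrt2$$
have modulus $\sqrt2$ on one community and vanish on the other. The algorithm removes characters from an eigenspace, one at a time, until a half-character appears.

For a space $V'$ of functions, define operators $\mathcal N_p$ on $V'^{\otimes p}$ by
$$\langle\mathcal N_p(f_1\otimes\dots\otimes f_p),\,h_1\otimes\dots\otimes h_p\rangle=\int f_1\cdots f_p\,\overline{h_1\cdots h_p}.$$
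On $V'^{\otimes3}$, put
$$\mathcal L_\tau=(\mathcal N_3-\tau^2)^2+(\mathcal N_2\otimes\mathrm{Id}-\tau)^2,\qquad\tau=1,2.$$
On $\mathbb C^n$, integrals and inner products are averages over the nodes.

> **Algorithm 1: Spectral peeling.**
>
> **Input:** the matrix $A$. Put $M=n^c$.
>
> **Global step.** Choose $\vartheta\in[M^{-2}/4,M^{-2}/2]$ as far as possible from the spectrum of $A^2/n^2$. Let $\widehat V\subset\mathbb C^n$ be the span of the eigenvectors with eigenvalue above $\vartheta$. Start with an empty list.
>
> **Repeat** at most $\dim\widehat V$ times:
> 1. Form $\mathcal L_1,\mathcal L_2$ for the orthogonal complement of the list in $\widehat V$. Choose $\tau$ so that $\mathcal L_\tau$ has the smaller bottom eigenvalue, and let $t$ be a corresponding unit eigenvector.
> 2. Contract the third factor of $t$ with a standard complex Gaussian vector. Let $f$ be the top left singular vector of the resulting matrix.
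> 3. If $\tau=2$, **return** the partition given by $|f(i)|>1/\sqrt2$. Otherwise append $f$ to the list, and correct the whole list by solving (8) below.

**Theorem 2.** *There is an absolute constant $c>0$ such that Algorithm 1 runs in polynomial time and is strongly consistent, uniformly over all $d,F_{\rm in},F_{\rm out}$ satisfying*
$$\min\big(|\widehat F_+(k)|,|\widehat F_-(k)|\big)\ge n^{-c}\quad\text{for some }k\in\mathbb Z^d.$$
*The case $k=0$ covers every model with $|\delta|\ge n^{-c}$.*

**Remark 3.** Step 2 is Jennrich's method [8]. The correction in Step 3 is essential to the proof: without it, our error bound would grow by a factor $M^C$ in each of up to $4M^2$ rounds.

*Proof.* **(i) The eigenspace.** Since $\operatorname{Tr}(A^2/n^2)\le1$, the point $\vartheta$ is at distance at least $M^{-4}/40$ from the spectrum. Let $S=\{a:\lambda_a^2>\vartheta\}$. This set contains a pair of twins, and $|S|\le4M^2$. For $S'\subset S$, write $V_{S'}$ for the span of its characters.

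Apply Lemma 5 with $\gamma=M^{-4}/80$, and take a polar decomposition. We obtain an isometry $V_S\to\widehat V$ that changes the values of a unit function at the nodes by at most $\eta=M^C\sqrt{\log n/n}$. It changes the integrals defining $\mathcal N_2,\mathcal N_3$ by at most $\eta$ as well. We identify the two spaces through this isometry.

**(ii) The exact kernels.** Let $S'\subset S$ be non-empty. Call $a\in S'$ *exposed* if $2a=b+b'$ with $b,b'\in S'$ forces $b=b'=a$. An element whose twin lies in $S'$ is never exposed. We claim that, for $V'=V_{S'}$:

- each element of $\ker\mathcal L_1$ is a combination of cubes $\chi_a^{\otimes3}$ with $a$ exposed;
- each element of $\ker\mathcal L_2$ is a combination of cubes of orthonormal half-characters;
- at least one of the two kernels is non-zero;
- the non-zero eigenvalues of both operators are $\Omega(|S|^{-2})$.

In the basis of characters, $\mathcal N_p$ has one block for each value of $s=a_1+\dots+a_p$, and that block is an all-ones matrix. Its only non-zero eigenvalue is the number of ordered representations of $s$. For $p=3$, let $t_s$ be the all-ones vector of the block. The operator $\mathcal N_2\otimes\mathrm{Id}$ preserves these blocks. So $\ker\mathcal L_\tau$ is spanned by some of the $t_s$ for which $s$ has $\tau^2$ representations.

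For $\tau=1$ we get $t_s=\chi_a^{\otimes3}$, and the condition on $\mathcal N_2$ says that $a$ is exposed.

For $\tau=2$, note that $3a=s$ has at most one solution. The four representations are therefore $(a,a,a)$ and the permutations of some $(b,b,b')$ with $b\ne a$. The slice of $t_s$ with third factor $\chi_a$ is
$$\chi_a\otimes\chi_a+1(b'=a)\,\chi_b\otimes\chi_b.$$
It must be an eigenvector of $\mathcal N_2$ with eigenvalue 2, so it has two terms. Hence $b'=a$ and $2a=2b$, which means that $a$ and $b$ are twins. Then $2t_s=(\chi_a+\chi_b)^{\otimes3}+(\chi_a-\chi_b)^{\otimes3}$.

For the third claim, take $a\in S'$ whose frequency $k$ is lexicographically largest. Every representation of an element of frequency $2k$ by two terms, or of frequency $3k$ by three, uses only frequency $k$. So $t_{3a}$ lies in $\ker\mathcal L_2$ if the twin of $a$ is in $S'$, and in $\ker\mathcal L_1$ otherwise.

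For the last claim, let $v=\alpha t_s/\|t_s\|+v'$ be a unit vector in one block, with $v'\perp t_s$. Then $\|(\mathcal N_3-\tau^2)v\|\ge\|v'\|$, and this norm is at least 1 unless $s$ has $\tau^2$ representations. In that case, either $t_s$ is in the kernel, or $(\mathcal N_2\otimes\mathrm{Id}-\tau)t_s$ is a non-zero integer vector. The second alternative gives
$$\|(\mathcal N_2\otimes\mathrm{Id}-\tau)v\|\ge|\alpha|/2-(|S|+2)\|v'\|,$$
and the claim follows.

**(iii) One round.** Suppose that the list is within $\zeta$ of unimodular multiples of $\chi_{a_1},\dots,\chi_{a_j}$, where each $a_i$ is exposed in $S\setminus\{a_1,\dots,a_{i-1}\}$. Let $S'$ be the remaining set. Up to a unitary map within $M^C\zeta$ of the identity, the computed operators are within $M^C(\zeta+\eta)$ of the exact ones for $V_{S'}$.

Assume that $\zeta+\eta$ is at most a sufficiently large negative power of $M$. By (ii), $t$ is within $M^C(\zeta+\eta)$ of a unit tensor $\sum_u\alpha_uu^{\otimes3}\in\ker\mathcal L_\tau$, with orthonormal $u$. The contraction of this tensor has singular values $|\alpha_u\xi_u|$, where the $\xi_u$ are independent standard complex Gaussians.

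Some $|\alpha_u|$ is at least $|S|^{-1/2}$, and $|\xi_u|$ has a bounded density. A union bound over pairs shows that, with probability $1-O(M^{-3})$, the top singular value exceeds the others by $M^{-C}$ and the Gaussian vector has norm at most $M^C$. Then $f$ is within
$$\zeta'=M^C(\zeta+\eta)$$
of a unimodular multiple of one of the $u$.

**(iv) The correction.** Let $\hat f_1,\dots,\hat f_j$ be the extended list. Replace it by a minimizer, subject to $\|f_i-\hat f_i\|\le\zeta'$, of the convex function
$$\sum_i\Big\|2\operatorname{Re}\big(f_i\overline{\hat f_i}\big)-|\hat f_i|^2-1\Big\|^2+\sum_{i\neq i'}\big|\langle f_i,\hat f_{i'}\rangle+\langle\hat f_i,f_{i'}\rangle-\langle\hat f_i,\hat f_{i'}\rangle\big|^2.\tag{8}$$
The expressions in (8) equal $|f_i|^2-1$ and $\langle f_i,f_{i'}\rangle$ up to $M^C\zeta'^2$. The true characters, with the right phases, are feasible. So for the minimizer, the products $\langle f_i,f_{i'}\rangle$ with $i\ne i'$ are at most $M^C(\zeta'^2+\eta)$. By Lemma 5(b), so are the Fourier coefficients of $|f_i|^2-1$.

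After removing the phases, write $f_i=\chi_{a_i}+\sum_bz_i(b)\chi_{a_i+b}$. Here $\|z_i\|\le2\zeta'$, and $z_i(b)=0$ if $a_i+b\notin S$. Dropping quadratic terms, we get, with $\nu=M^C(\zeta'^2+\eta)$,
$$\big|z_i(b)+\overline{z_i(-b)}\big|\le\nu,\qquad\big|z_i(b)+\overline{z_{i'}(-b)}\big|\le\nu\quad\text{if }a_{i'}=a_i+b.$$
Fix $b\ne0$. Because $a_i$ was exposed, one of $a_i\pm b$ is outside $S$ or equals an earlier $a_{i'}$. Induction on $i$ gives $|z_i(\pm b)|\le2i\nu$: the errors add instead of multiplying. The case $b=0$ gives $|1+z_i(0)|=1+O(\nu)$. So the corrected list has error at most $M^C(\zeta'^2+\eta)$.

**(v) Conclusion.** Fix one large $C$ that works in all these estimates. Set $\zeta=M^{-4C}$, and choose $c$ so small that $\eta\le M^{-6C}$. Then every correction restores the error bound $\zeta$.

A pair of twins is never removed, so w.h.p. the algorithm reaches $\tau=2$ within $|S|$ rounds. At every node, $f$ then differs from a unimodular multiple of a half-character by at most $|S|^{1/2}\zeta'+\eta=o(1)$. The returned partition is exact. ∎

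## 5 Hardness for equal edge densities

Theorem 2 needs one frequency at which $\widehat F_+$ and $\widehat F_-$ are both large. If $\delta=0$, there may be none, even though a product of eigenvectors determines the labels. We show that this product can be hard to find.

**Assumption (LWE).** Let $m$, $q$ and $1/\alpha$ be polynomially bounded in $d$, with $q$ prime and $\alpha q>2\sqrt d$. Let $K\in\{0,\dots,q-1\}^{m\times d}$, $s\in\{0,\dots,q-1\}^d$ and $u\in\mathbf T^m$ be uniform, and let $e\sim\mathcal N(0,\frac{\alpha^2}{2\pi}\mathrm{Id})$. No polynomial-time algorithm distinguishes $(K,\,Ks/q+e\bmod1)$ from $(K,u)$ with inverse polynomial advantage.

Regev [14] based this assumption on the quantum hardness of worst-case lattice problems.

**Theorem 3.** *For every $\epsilon>0$, one can sample in polynomial time a pair of trigonometric polynomials $F_{\rm in},F_{\rm out}$ on the circle with the following properties.*

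*(a) W.h.p., $\delta=0$ and every non-zero Fourier coefficient of $F_\pm$ is at least $n^{-\epsilon}$.*

*(b) A strongly consistent estimator can be computed from $A$ in time $\exp(n^\epsilon)$.*

*(c) Under LWE, every polynomial-time estimator $\hat\sigma(A,F_{\rm in},F_{\rm out})\in\{\pm1\}^n$ has $\langle\hat\sigma,\sigma\rangle/n\to0$ in probability.*

**Remark 4.** Each node in effect carries an encryption of its label, in the style of [7]. Lattice assumptions were used for the hardness of mixture models in [6].

*Proof.* Let $d=\lceil n^{\epsilon'}\rceil$, with $\epsilon'>0$ sufficiently small. Take a prime $q\in[n^4,2n^4]$, and put $\alpha=n^{-3}$, $m_0=\lceil6d\log_2n\rceil$ and $m=m_0\lceil\log_2n\rceil$. Draw $K$ as above, with rows $k_l$, and independent uniform bits $b_1,\dots,b_m$. Define
$$W(g,g')=\frac12+\sum_{l=1}^m\frac{l}{4m^2}\,(\sigma\sigma')^{b_l}\cos2\pi\langle k_l,x-x'\rangle,$$
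and transfer this model to the circle by $\omega$. By Lemma 1, it suffices to study the graph on $\mathbf T^d$.

(a) W.h.p. the rows are distinct and non-zero. The non-zero eigenvalues are then $1/2$ and the numbers $l/(8m^2)$, the latter belonging to $\pm a_l$, where $a_l=(k_l,b_l)$. The same holds on the circle.

(b) Split the rows into groups of size $m_0$. Each group has $2^{m_0}>(m_0q)^d$ subsets, so two of them have the same sum. This gives a non-trivial relation $\sum_lr_lk_l=0$ with $r_l\in\{0,\pm1\}$. The sum $\sum_lr_lb_l$ is odd with probability $1/2$, independently across groups. Hence w.h.p. some product $\prod_l\chi_{a_l}^{r_l}$ equals $\sigma$.

Apply Lemma 5 with $\gamma=m^{-4}/200$ around each squared eigenvalue. A real orthonormal basis $u,v$ of the $l$-th eigenspace gives $(u+iv)/\sqrt2$. At every node, this equals a fixed unimodular multiple of $\chi_{a_l}$ or of $\overline{\chi_{a_l}}$, up to $o(1/m)$.

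Form all $3^m$ products of these vectors with exponents in $\{0,\pm1\}$. Each is uniformly within $o(1)$ of a unimodular multiple of a character. Select one whose mean has modulus below $1/2$ and whose square has a mean of modulus above $1/2$. By Hoeffding's inequality and $m=o(n)$, w.h.p. exactly the products representing $\sigma$ pass this test.

(c) By a hybrid argument, LWE also holds for $n$ vectors $w_i=Ks_i/q+e_i$ with independent $(s_i,e_i)$. Given $K$ and the $w_i$, draw $b$, labels $\sigma_i$, and uniform $U_i\in[0,1/q)^d$. Put
$$\theta_i=w_i+KU_i+\tfrac14(1-\sigma_i)\,b\pmod 1,$$
and join $i$ and $j$ with probability $\frac12+\sum_l\frac l{4m^2}\cos2\pi(\theta_{il}-\theta_{jl})$. Run the estimator, and accept with probability $\langle\hat\sigma,\sigma\rangle^2/n^2$.

For LWE samples, the points $X_i=s_i/q+U_i$ are uniform. The simulation is then within total variation distance $O(n^2\alpha)=o(1)$ of our model. For uniform $w_i$, the input of the estimator is independent of $\sigma$, so we accept with probability $1/n$. Hence LWE forces $\mathbb E\langle\hat\sigma,\sigma\rangle^2/n^2\to0$ in our model. ∎

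## 6 Conclusions and future research

The non-resonance conditions of [4] can always be dropped when $|\delta|\ge n^{-c}$. Below $n^{-1/4}$, dropping either of them can make clustering impossible for low-degree polynomials, although it remains statistically possible. Dropping $\delta\neq0$ leads to lattice problems.

We have not determined the best exponent $c$ over all connectivity functions. Theorem 1 suggests that it is at most $1/4$, and we have matched this value only for our example. Also, our examples oscillate rapidly on the circle. It would be interesting to know whether monotone or uniformly smooth functions in a fixed dimension admit a gap.

## A Auxiliary results

### A.1 From the torus to the circle

**Lemma 1.** *Let $F_{\rm in},F_{\rm out}$ be $n^{10}$-Lipschitz on $\mathbf T^d$. For large $n$, composing them with $\omega$ changes the law of $(\sigma,A)$ by at most $2^{-n}$ in total variation.*

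*Proof.* The base-$3^n$ digits $x_1,x_2,\dots$ of a uniform $x$ are independent and uniform. Take independent uniform $U_l\in[0,1)$. The point with coordinates $3^{-n}(x_l+U_l)$ is uniform on $\mathbf T^d$ and lies within $3^{-n}$ of $\omega(x)$. Under this coupling, each edge probability changes by at most $2n^{10}3^{-n}$. ∎

### A.2 Two concentration inequalities

**Lemma 2.** *(a) [13, Lemma 1] Let $\xi_1,\dots,\xi_n\in\mathbb C^p$ be i.i.d., with $\mathbb E\xi_1\xi_1^*=\mathrm{Id}$ and $\|\xi_1\|^2\le p\ll n/\log n$. Then w.h.p. $\|\frac1n\sum_i\xi_i\xi_i^*-\mathrm{Id}\|=O(\sqrt{p\log n/n})$.*

*(b) [19, Corollary 4.4.8] If the entries of a symmetric $n\times n$ matrix on and above the diagonal are independent, centred and bounded by 1, then w.h.p. its norm is $O(\sqrt n)$.*

### A.3 Size of a normalized polynomial

**Lemma 3.** *Suppose that $n\ge4$ and all edge probabilities lie in $[\frac18,\frac78]$. If $p$ is multilinear of degree at most $D$ and $\mathbb E\,p(A)^2=1$, then $|p(z)|\le n^{4D}$ whenever all $|z_e|\le n$.*

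*Proof.* Choose positions and labels for which the conditional second moment is at most 1. Let $\pi_e$ be the corresponding edge probabilities. Expand $p$ in the orthonormal basis of products of the variables $(z_e-\pi_e)/\sqrt{\pi_e(1-\pi_e)}$. There are at most $n^{2D}$ terms. Each coefficient is at most 1 in modulus, and each product is at most $n^{2D}$. ∎

### A.4 Coefficients of the series $h$

**Lemma 4.** *Let $U\supset\{1,2\}$ be a node set containing $w$ pairs. The sum of $h_H^2$ over the multigraphs on $U$ with $r$ edges is at most $(48w)^{2r}$.*

*Proof.* Setting the other variables to zero gives the same construction on $U$, since $\mathcal C$ preserves that coordinate subspace. Let $T$ be complex with $\|T\|_\infty\le s\le1/(4w)$, and put $X=\sum_fT_fc_f$. Then $|X|\le\frac12$, and
$$\mathbb E|e^X-1-X|\le\mathbb E|X|^2\le2ws^2.$$
The numerator and denominator of $\mathcal C_e$ are therefore within $2ws^2$ of $T_e$ and 1, respectively. Hence $\|\mathcal C(T)-T\|_\infty\le3ws^2$.

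Put $s_0=1/(24w)$. On the polydisc of radius $2s_0$, the map $\mathcal C(T)-T$ is bounded by $s_0/2$. By Cauchy's estimate, it is $\frac12$-Lipschitz on the polydisc of radius $s_0$. For $\|Z\|_\infty\le s_0/2$, the map $T\mapsto Z-(\mathcal C(T)-T)$ is thus a contraction of that polydisc. Its fixed point $\mathcal C^{-1}(Z)$ is analytic in $Z$.

On the polydisc of radius $s_0$ we have $|\sum_fT_f\sigma_f|\le1/24$, so $|\mathcal I|\le1$. Hence $|h|\le1$ on the polydisc of radius $1/(48w)$. Parseval's identity completes the proof. ∎

### A.5 Eigenspaces of the adjacency matrix

The argument for part (a) below follows [15].

**Lemma 5.** *Let $B=A^2/n^2$ and $\epsilon_n=\sqrt{\log n/n}$. The following hold w.h.p., uniformly over all models.*

*(a) The eigenvalues of $B$ and the numbers $\lambda_a^2$, both in decreasing order, differ by $O(\epsilon_n)$.*

*(b) For every product of at most six characters with $|\lambda_a|\ge1/n$, the average over the nodes is within $O(\epsilon_n)$ of the integral.*

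*(c) Let $n^{-1/4}\le\gamma\le1$, and let $J\subset[\gamma,\infty)$ be an interval whose endpoints are at distance at least $\gamma$ from every $\lambda_a^2$. Let $S=\{a:\lambda_a^2\in J\}$, and let $\Pi$ be the spectral projection of $B$ on $J$. Then $\Pi$ has rank $|S|$. For $a\in S$, the vector $v=(\chi_a(g_i))_i$ satisfies $\|\Pi v-v\|_\infty=O(\epsilon_n/\gamma^2)$.*

*Proof.* Put $w_i=W(g_i,\cdot)$. By Hoeffding's inequality, $(A^2)_{ij}/n=\langle w_i,w_j\rangle+O(\epsilon_n)$ for all $i\ne j$. So $B$ is within $O(\epsilon_n)$ of the matrix $(\langle w_i,w_j\rangle/n)$ in operator norm.

That matrix has the same non-zero eigenvalues as $\frac1n\sum_iw_i\otimes w_i$. The mean of this operator has eigenvalues $\lambda_a^2$, and its expected squared Hilbert–Schmidt deviation from the mean is at most $1/n$. Markov's and Weyl's inequalities give (a), and hence the rank in (c).

At most $n^2$ characters have $|\lambda_a|\ge1/n$. So Hoeffding's inequality gives (b), and also $\|Av/n-\lambda_av\|_\infty=O(\epsilon_n)$. It follows that $r=Bv-\lambda_a^2v$ has $\|r\|_\infty=O(\epsilon_n)$.

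Use the normalized Euclidean norm. The entries of $B$ lie in $[0,1/n]$, so $\|Bx\|_\infty\le\|x\|$ for all $x$. Since $J\subset[\gamma,\infty)$, also $\|\Pi x\|_\infty\le\|x\|/\gamma$. The vector $v'=v-\Pi v$ satisfies $\|v'\|\le\|r\|/\gamma$ and
$$\lambda_a^2v'=Bv'-r+\Pi r.$$
As $\lambda_a^2\ge\gamma$, we obtain $\|v'\|_\infty=O(\epsilon_n/\gamma^2)$. ∎
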